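# Two-sample Bayes Factors That Depend Only on Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayes factors for the two-sample problem that are unchanged by increasing transformations of the data. The priors may be any proper priors on continuous distributions, and they may depend on the sample sizes. We identify the closure of the set of such Bayes factors at every sample size and show that it has full dimension. Our main theorem is that no sequence of them is consistent. As the two samples grow at comparable rates, every such Bayes factor becomes constant, uniformly over all data sets in which the samples are not almost completely separated, and the constant never favours the alternative. Approximate invariance escapes this conclusion. We construct priors whose Bayes factor is consistent and agrees with an explicit rank statistic, on every data set, up to a relative error that tends to zero.

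## 1 Introduction

A comparison of two treatments should often not depend on the scale on which the response is recorded. Let $\mathbf y^{(1)}$ and $\mathbf y^{(2)}$ be independent random samples, of sizes $n_1$ and $n_2$, from unknown continuous distributions $F^{(1)}$ and $F^{(2)}$ on $\mathbb R$. The hypotheses
$$H_0:F^{(1)}=F^{(2)}\quad\text{and}\quad H_1:F^{(1)}\ne F^{(2)}$$
are preserved by every continuous increasing change of scale. Rank tests respect this symmetry, and some of them detect every alternative. We ask whether a posterior probability of $H_0$ can do the same.

The question arises from Holmes, Caron, Griffin and Stephens (2015), who give two tests built from Pólya trees. The first uses a Bayes factor for the full data, but is sensitive to a subjectively chosen partition. The second splits at the empirical quantiles and so depends only on ranks, but it is not derived from priors on $F^{(1)}$ and $F^{(2)}$. They leave its consistency under the alternative open. One would like priors whose Bayes factor is both a rank statistic and consistent.

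We prove that there are none, within or outside the Pólya tree family, even if new priors are allowed at each sample size (Theorem 3.2). This is not for lack of candidates, since the rank statistics that are exact Bayes factors form a set of full dimension (Theorem 3.1). We also show that consistency becomes possible once an arbitrarily small relative departure from invariance is allowed (Theorem 4.1).

Earlier Bayesian treatments of ranks mostly replace the likelihood. Pettitt (1982), Hoff (2007) and van Doorn et al. (2020) use the likelihood of the ranks alone. Yuan and Johnson (2008) use the distribution of a test statistic, and Ma and Bruni (2024) use a partial likelihood for trees split at sample medians. The full-data tests of Ma and Wong (2011) and Chen and Hanson (2014) adapt the partition but still depend on the scale. The closest impossibility result that we know is due to Hill (1968) and concerns prediction from one sample.

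Section 2 sets out the likelihood of a rank pattern. Section 3 gives the characterisation and the inconsistency theorem, and Section 4 gives the nearly invariant test. Section 5 examines the assumptions, Section 6 discusses related work, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Rank patterns

Put $n=n_1+n_2$ and let $Z$ be the vector of pooled order statistics. The *rank pattern* $W$ is the binary word whose $i$th letter is 0 if $Z_i$ comes from the first sample and 1 otherwise. Write $|u|$ for the number of ones in a word $u$. Thus $W$ lies in $\mathcal W=\{w\in\{0,1\}^n:|w|=n_2\}$. Let $P_0$ be the uniform law on $\mathcal W$, with expectation $E_0$. The Kolmogorov–Smirnov distance between the two empirical distribution functions depends only on $W$ and is denoted $\mathrm{KS}(W)$.

Let $\Pi_0$ be a probability measure on continuous distributions and $\Pi_1$ a probability measure on pairs of continuous distributions. Let $M_0$ and $M_1$ be the resulting marginal laws of the data. We orient the Bayes factor in favour of $H_1$, so that $\mathrm{BF}=dM_1/dM_0$.

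**Definition 2.1.** A function $B:\mathcal W\to[0,\infty)$ is an *invariant Bayes factor* if there are priors $\Pi_0,\Pi_1$ with $dM_1=B(W)\,dM_0$.

Such a function has mean one, $E_0B=1$.

A *path* is a pair $\gamma=(\mu_0,\mu_1)$ of finite non-atomic measures on $\mathbb R$. For a word $u$ of length $k$, define the iterated integral (Chen, 1957)
$$S_u(\gamma)=\int_{t_1<\dots<t_k}\ \prod_{i=1}^k\mu_{u_i}(dt_i).$$
For $\gamma=(F^{(1)},F^{(2)})$, the probability that $W=w$ is $n_1!\,n_2!\,S_w(\gamma)$.

The *mass* of a path is $H=(\mu_0+\mu_1)(\mathbb R)$. Transforming by the distribution function of $(\mu_0+\mu_1)/H$ preserves every $S_u$. It brings the path to the form $\mu_0=H(1-v)\,dt$, $\mu_1=Hv\,dt$ on $[0,1]$, with $0\le v\le1$. We call $v$ the *profile*. Then
$$k!\,S_u(\gamma)=H^k\,p_v(u),$$
where $p_v$ is the law of the word obtained by sorting $k$ independent uniform points and giving a point at $t$ the letter 1 with probability $v(t)$.

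### 2.1 Conditioning on cell counts

A composition $\mathbf k=(k_1,\dots,k_r)$ of $n$ cuts a word $w$ into consecutive blocks $w^1,\dots,w^r$ of these lengths. Empty blocks are ignored.

**Lemma 2.1.** *Let $B$ be an invariant Bayes factor and put $P=BP_0$. For every composition $\mathbf k$ there are consecutive intervals $C_1,\dots,C_r$ and a constant $c>0$ such that*
$$P(w)=c\int\prod_{j=1}^r S_{w^j}(\gamma|_{C_j})\,\Pi_1(d\gamma),\qquad w\in\mathcal W.\tag{1}$$

**Proof.** Under $M_0$ the pattern $W$ is uniform and independent of $Z$. Hence under $M_1$ it has law $P$ and is still independent of $Z$. There are no ties, so for some intervals with rational cut points the event that each $C_j$ contains exactly $k_j$ observations has positive probability. Conditioning on this event gives (1). ∎

## 3 Invariant Bayes factors

### 3.1 Prior specification

Let $\mathcal K_{\mathbf k}\subset\mathbb R^{\mathcal W}$ be the closed convex cone generated by the functions $w\mapsto\prod_jS_{w^j}(\gamma_j)$, where $\gamma_1,\dots,\gamma_r$ are arbitrary paths. Put $\mathcal K=\bigcap_{\mathbf k}\mathcal K_{\mathbf k}$. Apart from boundary points, the constraints in Lemma 2.1 are the only ones.

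**Theorem 3.1.** *Let $n_1,n_2\ge1$.*

1. *Every invariant Bayes factor belongs to $\mathcal K$.*
2. *The cone $\mathcal K$ has nonempty interior in $\mathbb R^{\mathcal W}$, and every interior point with mean one is an invariant Bayes factor.*

*In part 2 the priors can be supported on countably many absolutely continuous distributions, with $F^{(1)}\ne F^{(2)}$ almost surely under $\Pi_1$. In particular, the closure of the set of invariant Bayes factors is $\{B\in\mathcal K:E_0B=1\}$.*

**Proof.** See Appendix. ∎

### 3.2 Consistency

The samples are completely separated exactly when $\mathrm{KS}=1$. Let
$$\mathcal O_\varepsilon=\{w\in\mathcal W:\mathrm{KS}(w)\le1-\varepsilon\}.$$

**Theorem 3.2.** *Fix $\delta,\varepsilon\in(0,1/2]$. There is a sequence $\eta_n\to0$, depending only on $\delta$ and $\varepsilon$, with the following property. If $n_1,n_2\ge\delta n$, then every invariant Bayes factor satisfies*
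$$\max_{w\in\mathcal O_\varepsilon}|B(w)-c_B|\le\eta_n,\qquad\text{where }c_B=M_1(W\in\mathcal O_\varepsilon)\in[0,1].$$

**Proof.** See Appendix. ∎

The idea of the proof is as follows. By (1), the law $P$ can be generated with a block boundary between any two consecutive ranks. Near the edge of a block, polynomials resolve the profile on a scale finer than the spacing of the observations. A mean squared jump of the profile across the boundary can therefore be computed from $P$. The same $P$ can also be generated without that boundary, and in that representation the mean square comes out negative unless the profile is almost flat.

**Corollary 3.3.** *Let $n\to\infty$ with $n_1,n_2\ge\delta n$.*

1. *Take any sequence of priors with invariant Bayes factors, and fix $\Pr(H_0)\in(0,1)$. There are constants $q_n\ge\Pr(H_0)$ such that $\Pr(H_0\mid\text{data})-q_n\to0$ in probability under every continuous pair with $\sup_t|F^{(1)}(t)-F^{(2)}(t)|<1$.*
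2. *Fix a prior giving positive probability to $0<\sup_t|F^{(1)}(t)-F^{(2)}(t)|<1$. Let $L_n$ be the marginal law of $W$ under this prior, divided by $P_0$. For all large $n$, $L_n(W)$ is not the full-data Bayes factor of any proper priors on continuous distributions.*

**Proof.** The statistic $\mathrm{KS}(W)$ converges in probability to $\sup_t|F^{(1)}(t)-F^{(2)}(t)|$. The constants $c_B$ for different $\varepsilon$ agree up to $o(1)$, because the sets $\mathcal O_\varepsilon$ are nested and eventually nonempty. This gives part 1.

For part 2, take $\varepsilon$ small. The event $\varepsilon\le\mathrm{KS}\le1-\varepsilon$ has marginal probability bounded away from zero, while its $P_0$-probability tends to zero. So $\max_{\mathcal O_\varepsilon}L_n\to\infty$, which Theorem 3.2 forbids. ∎

### 3.3 The conditional Pólya tree statistic

For the conditional statistic of Holmes et al. (2015), the obstruction appears already in small samples. Expanding the product of integrals gives
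$$(S_{01}-S_{10})^2=4(S_{0011}+S_{1100}-S_{0110}-S_{1001}).$$
Hence (1), with $\mathbf k=(1,4,n-5)$, implies
$$B(10011u)+B(11100u)\ge B(10110u)+B(11001u)\tag{2}$$
for every ending $u$ that puts these words in $\mathcal W$.

Take $n\ge8$ a power of two and $n_1,n_2\ge3$. In our orientation their statistic is a product over the nodes of the tree of empirical medians. Each factor is the prior mean of the ratio of an extended hypergeometric probability, with odds ratio $\omega$, to a hypergeometric probability. The prior on $\log\omega$ is symmetric and nondegenerate.

Nodes with two points contribute 1, as do nodes with four points and three ones. So $11100u$ and $10110u$ receive the same value. The words $11001u$ and $10011u$ differ only in the factor from their first four points, and these factors are
$$E\frac{3(1+\omega^2)}{1+4\omega+\omega^2}>E\frac{6\omega}{1+4\omega+\omega^2}.$$
Thus (2) fails. The statistic is not an invariant Bayes factor for any value of the precision parameter.

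## 4 A nearly invariant procedure

For $\theta>0$ define
$$D_l(w)=\sum_{i\le l}\Big(w_i-\frac{n_2}{n}\Big),\qquad R_\theta(w)=\frac{\sum_{l=1}^n\cosh(\theta D_l(w))}{\sum_{l=1}^nE_0\cosh(\theta D_l)}.$$
This is an average over the position of a change point, in the manner of Chernoff and Zacks (1964). Its denominator is a sum of hypergeometric expectations.

**Theorem 4.1.** *For all $n_1,n_2\ge1$ and $0<\theta\le1/10$ there are proper priors on absolutely continuous distributions, and a version of their Bayes factor, such that*
$$\big|\mathrm{BF}/R_\theta(W)-1\big|\le3\theta$$
*for every data set without ties. Under every continuous null, $\Pr(\mathrm{BF}\ge t)\le1/t$ for all $t>0$.*

*Suppose further that $n_1,n_2\ge\delta n$, $\theta\to0$ and $n\theta^2\to\infty$. Then $\mathrm{BF}\to0$ in probability under every continuous null, and $\mathrm{BF}\to\infty$ in probability under every continuous alternative.*

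**Proof.** See Appendix. ∎

With $\theta=n^{-1/2}\log n$, for example, one may report the rank statistic $R_\theta$. It equals a consistent full-data Bayes factor up to a relative error of $3n^{-1/2}\log n$.

## 5 Sensitivity to the assumptions

Theorem 4.1 shows that exact invariance cannot be replaced by a $1+o(1)$ approximation in Theorem 3.2.

Some overlap between the samples is also needed. The constant function belongs to $\mathcal K$, by taking every profile equal to $1/2$. So does the indicator of the separated word $w^*=0^{n_1}1^{n_2}$. To see this, place $\mu_0$ to the left of $\mu_1$ in each block, and set a measure to zero when its letter does not occur in that block of $w^*$. By Theorem 3.1, the function $c+(1-c)|\mathcal W|\mathbf 1_{\{w^*\}}$ is therefore a limit of invariant Bayes factors for every $c\in[0,1]$.

The restriction to continuous distributions is what gives the question content. If atoms are allowed, draw $n$ points from a density and label them by a word with any prescribed law $P$. Let $F^{(1)}$ and $F^{(2)}$ be uniform on the two labelled sets, and under $H_0$ use the uniform law on all $n$ points. On samples without ties, the Bayes factor is then proportional to $P(W)$. These priors predict ties with probability close to one.

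## 6 Discussion and related work

Hill (1968) studied the rule that a new observation is equally likely to fall in each gap between the earlier ones. He showed that no countably additive exchangeable law obeys it exactly; see also Lane and Sudderth (1978). That obstruction is present at every sample size. Ours is of a different kind, since exact invariance is possible at every sample size and what fails is the accumulation of evidence.

Kalbfleisch (1978) and Sinha, Ibrahim and Chen (2003) recover Cox's partial likelihood in a limit of diffuse gamma process priors. For two uncensored samples the partial likelihood is the likelihood of the ranks. Fix a hazard ratio other than one. By Corollary 3.3, in large samples of comparable size no proper priors on continuous baselines reproduce the partial likelihood ratio exactly, even if the baseline prior depends on the hazard ratio. Rank-likelihood Bayes factors remain valid for an observer who sees only the ranks.

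Three ingredients of the proofs come from elsewhere. Unbiased estimation of a nonnegative functional by a rank statistic goes back to Lehmann (1951). The approximation of a high power by a polynomial of much lower degree is due to Newman and Rivlin (1976). The existence proofs use random increasing sequences with nearly indistinguishable subsequences, in the form stated by Jakobsen, Sørensen and Conitzer (2016).

## 7 Conclusions

A two-sample Bayes factor from proper priors on continuous distributions cannot be both exactly invariant and consistent. It can be consistent and invariant up to a uniformly vanishing relative error.

We have not obtained a rate for $\eta_n$, decided which boundary points of $\mathcal K$ are attained, or found the smallest relative error compatible with consistency. The priors in Theorems 3.1 and 4.1 depend on the sample sizes and come from an existence argument. Simple priors with the same properties would be useful.

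## Appendix: Proofs

Throughout, $\tau_l$ exchanges letters $l$ and $l+1$ of a word.

### Preliminaries

A function of a path has *degree* $k$ if it is a linear combination of the $S_u$ with $u$ of length $k$. Degrees add under multiplication, as one sees by splitting a product of simplices according to the order of all the variables (Ree, 1958).

The mass $H$ has degree 1. If $q$ is a polynomial of degree less than $d$, then $H^d\int_0^1qv$ has degree $d$. Indeed, with $\mu=\mu_0+\mu_1$, it is a linear combination of the integrals $\int\mu(-\infty,t)^i\,\mu(t,\infty)^{d-1-i}\,\mu_1(dt)$.

A function of two paths has *bidegree* $(l,l')$ if it has the form
$$\varphi(\gamma_1,\gamma_2)=\sum_{u\in\{0,1\}^l,\ u'\in\{0,1\}^{l'}}D(uu')\,S_u(\gamma_1)S_{u'}(\gamma_2).$$
Given a path of mass one on $[0,1]$ with profile $v$, write $\varphi[r_1,r_2]$ for the value of $\varphi$ at its restrictions to $[0,r_1]$ and $[r_2,1]$. This is a finite sum of products of a Lipschitz function of $r_1$ and a Lipschitz function of $r_2$. Integrating over the position of the $l$th point gives
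$$\sum_xD(x)\,p_v(x)=(l+l')!\int_0^1\partial_1\varphi[r,r]\,dr.\tag{3}$$

A function $Q$ on $\{0,1\}^{l+l'}$ *splits at $l$* if
$$Q(uu')=\int p_{v_1}(u)\,p_{v_2}(u')\,\nu_l(dv_1,dv_2)$$
for a finite measure $\nu_l$. In that case, evaluating $\varphi$ at paths of mass one,
$$\sum_xD(x)Q(x)=l!\,l'!\int\varphi\,d\nu_l.\tag{4}$$

For the restriction to $[s,t]$ of a path of mass one,
$$S_{10}-S_{01}=\int_s^t(s+t-2r)\,v(r)\,dr.\tag{5}$$

Finally, for $\lambda\ge1$ define averages of $v$ to the left and right of $r$ by
$$a_1(r)=\int_0^1\lambda s^{\lambda-1}v(rs)\,ds,\qquad a_2(r)=\int_0^1\lambda s^{\lambda-1}v\big(1-(1-r)s\big)\,ds.$$
They take values in $[0,1]$, and almost everywhere
$$ra_1'=\lambda(v-a_1),\qquad(1-r)a_2'=\lambda(a_2-v).\tag{6}$$

### Proof of Theorem 3.2

The first two lemmas concern words with no constraint on the number of ones. The third transfers them to $\mathcal W$.

**Lemma A.1.** *For every $A>0$ the following holds for all large $k$, with $K=2k$. If $Q=\int p_v\,\nu(dv)$ on $\{0,1\}^K$ splits at every $l\in[K/4,3K/4]$, then*
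$$\int\sum_x|p_v(x)-p_v(\tau_kx)|\,\nu(dv)\le e^{-Ak}\sum_xQ(x).$$

**Proof.** Normalise $\nu$ to be a probability measure. Fix $\rho\ge4$ and put $h(s)=s+(1-s)/\rho$. Constants $c,C>0$ depend only on $\rho$ and may change from line to line. We take $K$ large in terms of $\rho$.

*Step 1: an integration formula.* Take $\lambda=K+1$ in (6). Put $\Delta=a_1-a_2$ and $\bar a=ra_1+(1-r)a_2$. Then
$$ra_1'+(1-r)a_2'=-\lambda\Delta,\qquad\bar a'=-(\lambda-1)\Delta,$$
$$v=\bar a+(1-2r)\Delta+r(1-r)\Delta'/\lambda.$$
If $G\in C^2[s,t]$ vanishes at $s$ and $t$, integration by parts gives
$$\int_s^tG'v=\int_s^t\Big\{(\lambda-1)G+(1-2r)G'-\frac{(r(1-r)G')'}{\lambda}\Big\}\Delta\,dr+\Big[\frac{r(1-r)G'\Delta}{\lambda}\Big]_s^t.\tag{7}$$

*Step 2: a weighted polynomial approximation.* Let $K/10\le d\le K/2$. We claim there is a polynomial $q_d$ of degree at most $d+2$ such that $\psi_d(s)=q_d(s)-s^\lambda$ satisfies
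$$\psi_d(0)=\psi_d(1)=\psi_d'(1)=0,\qquad|\psi_d^{(i)}(s)|\le e^{-cK}h(s)^d\tag{8}$$
for $0\le i\le3$ and $0\le s\le1$.

Put $y=s/h(s)\in[0,1]$. Then $1/h=\rho-(\rho-1)y$, so
$$s^\lambda=h^df(y),\qquad f(y)=y^\lambda\big(\rho-(\rho-1)y\big)^{d-\lambda}.$$
The function $f$ is analytic for $|y|<\rho/(\rho-1)$, has nonnegative Taylor coefficients, and satisfies $f(1)=1$. Consider the ellipse with foci $\pm1$ and semi-major axis $\cosh\sigma$. For small $\sigma$, inside it we have $|f|\le f(\cosh\sigma)\le e^{CK\sigma^2}$.

By Bernstein's bound (Trefethen, 2013, Theorem 8.1), a function analytic and bounded by $M$ in this ellipse has Chebyshev coefficients $|f_j|\le2Me^{-j\sigma}$. Fix $\sigma$ small enough that $C\sigma\le1/20$. Then $|f_j|\le2e^{-j\sigma/2}$ for $j>d$.

The Chebyshev polynomials satisfy $|T_j^{(i)}|\le j^{2i}$ on $[-1,1]$. Hence $R(s)=\sum_{j>d}f_jT_j(y(s))$ has $C^3[0,1]$ norm at most $e^{-cK}$. Also $s^\lambda-h^dR=\sum_{j\le d}f_jh^dT_j(s/h)$ is a polynomial of degree at most $d$. Let $R_2$ be the quadratic that matches $R(0)$, $R(1)$ and $R'(1)$. Then $q_d=s^\lambda-h^d(R-R_2)$ satisfies (8), because each differentiation of $h^d$ costs a factor of at most $\rho K$.

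*Step 3: the basic inequality.* Fix $l\in[K/4,3K/4]$. Put $d_1=\lfloor l/2\rfloor-2$ and $d_2=\lfloor(K-l)/2\rfloor-2$. For two paths with masses $H_1,H_2$ and profiles $v_1,v_2$, set
$$\varphi=H_1^lH_2^{K-l}\Big(\int_0^1q_{d_1}'(s)v_1(s)\,ds-\int_0^1q_{d_2}'(s)v_2(1-s)\,ds\Big)^2.$$
This is nonnegative and has bidegree $(l,K-l)$. By (3) and (4),
$$\iint\partial_1\varphi[r,r]\,dr\,d\nu\ge0.\tag{9}$$

We have
$$\varphi[r_1,r_2]=r_1^l(1-r_2)^{K-l}\{a_1(r_1)+\xi_1(r_1)-a_2(r_2)-\xi_2(r_2)\}^2,$$
where $\xi_1(r)=\int_0^1\psi_{d_1}'(s)v(rs)\,ds$ and $\xi_2(r)=\int_0^1\psi_{d_2}'(s)v(1-(1-r)s)\,ds$. Put $\xi=\xi_1-\xi_2$ and $\zeta=r\xi_1'+(1-r)\xi_2'$.

The function $(1-r)\varphi[r,r]$ vanishes at 0 and 1. Subtracting its derivative from the integrand gives
$$\begin{aligned}\int_0^1\partial_1\varphi\,dr&=\int_0^1\{r\,\partial_1\varphi-(1-r)\,\partial_2\varphi+\varphi\}\,dr\\&=\int_0^1r^l(1-r)^{K-l}\{(K+1)(\Delta+\xi)^2+2(\Delta+\xi)(\zeta-\lambda\Delta)\}\,dr\\&=\int_0^1r^l(1-r)^{K-l}\{-\lambda\Delta^2+\lambda\xi^2+2(\Delta+\xi)\zeta\}\,dr.\end{aligned}\tag{10}$$

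We next bound $\xi$ and $\zeta$ in terms of $\Delta$. Since $\psi_{d_1}'(1)=0$,
$$r\xi_1'(r)=-\int_0^1(s\psi_{d_1}'(s))'\,v(rs)\,ds.$$
So both $\xi_1$ and $r\xi_1'$ have the form $\int_0^1\Phi'(s)v(rs)\,ds$, where $\Phi(0)=\Phi(1)=0$ and $|\Phi|,|\Phi'|,|\Phi''|\le3e^{-cK}h^{d_1}$. Apply (7) on $[0,r]$ with $G(t)=\Phi(t/r)$, and treat $\xi_2$ symmetrically. This gives $|\xi|,|\zeta|\le e^{-cK}\Theta$, where
$$\Theta(r)=|\Delta(r)|+\int_0^1h(s)^{d_1}|\Delta(rs)|\,ds+\int_0^1h(s)^{d_2}|\Delta(1-(1-r)s)|\,ds.$$

Define
$$b_i(r)=\binom Kir^i(1-r)^{K-i},\qquad\mathcal E(r)=\int\Delta(r)^2\,d\nu,\qquad e_i=\int_0^1b_i\,\mathcal E\le1.$$
By (9) and (10), $e_l\le e^{-cK}\iint b_l\,\Theta^2\,dr\,d\nu$.

Apply the Cauchy–Schwarz inequality to the integrals in $\Theta$, and note that $h^{2d_1}\le\rho^4h^{l-1}$. Substitute $t=rs$, expand $(t+(r-t)/\rho)^{l-1}$ and integrate over $r$. This yields the identity
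$$\int_0^1\!\!\int_0^1b_l(r)\,h(s)^{l-1}\,\mathcal E(rs)\,ds\,dr=\frac1l\sum_{j=0}^{l-1}\rho^{-j}e_{l-1-j}.$$
Together with its mirror image, it gives
$$e_l\le e^{-cK}\sum_{i=0}^K\rho^{-|i-l|}e_i,\qquad K/4\le l\le3K/4.\tag{11}$$

Let $e^*=\max_i\rho^{-|i-k|/2}e_i$. If the maximum is attained in $[K/4,3K/4]$, then (11) gives $e^*\le3e^{-cK}e^*$, so $e^*=0$. Otherwise $e^*\le\rho^{-k/4}$. In both cases $e_k\le\rho^{-k/4}$.

*Step 4: exchanging the middle letters.* Fix $\alpha\in(0,1/2)$. On $[\alpha,1-\alpha]$ we have $b_k\ge\alpha^k$, so
$$\int\!\!\int_\alpha^{1-\alpha}|\Delta|\,dr\,d\nu\le\rho^{-k/8}\alpha^{-k/2}.$$
Conditioning on the positions $s<t$ of points $k-1$ and $k+2$ and using (5),
$$\sum_x|p_v(x)-p_v(\tau_kx)|\le2\iint_{s<t}\frac{K!\,s^{k-2}(1-t)^{k-2}}{(k-2)!^2}\Big|\int_s^t(s+t-2r)v(r)\,dr\Big|\,ds\,dt.$$

The inner integral is at most $(t-s)^2/2$ in modulus. The $(k-1)$th of $K$ uniform points lies below $\alpha$ with probability at most $4^k\alpha^{k-1}$. So the region where $s<\alpha$ or $t>1-\alpha$ contributes at most $4^{k+1}\alpha^{k-1}$.

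On the remaining region the fraction is at most $K^4$. By (7), the inner integral is at most $CK\int_s^t|\Delta|+|\Delta(s)|+|\Delta(t)|$ in modulus. The quantity in the lemma is therefore at most
$$4^{k+1}\alpha^{k-1}+CK^5\rho^{-k/8}\alpha^{-k/2}.$$
Choose $\alpha$ small and then $\rho$ large. ∎

**Lemma A.2.** *For every integer $J\ge3$ and every $\eta>0$ there is a $K$ with the following property. If $Q=\int p_v\,d\nu$ on $\{0,1\}^{J+K}$ splits at $J$ with measure $\nu_J$, then for all $l<J$,*
$$\int\sum_{u\in\{0,1\}^J}|p_{v_1}(u)-p_{v_1}(\tau_lu)|\,d\nu_J\le\eta\sum_xQ(x).$$

**Proof.** Normalise $\sum_xQ(x)=1$, so that $\nu$ and $\nu_J$ are probability measures. Now take $\lambda=\lceil K^{3/2}\rceil$ in (6).

On $[-1,1]$, the power $s^N$ is within $2e^{-d^2/(2N)}$ of a polynomial of degree at most $d$ (Sachdeva and Vishnoi, 2014, Theorem 3.3). So there is a polynomial $q$ of degree at most $\lfloor K/2\rfloor-1$ with
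$$\epsilon_K=\sup_{[0,1]}|q(s)-\lambda s^{\lambda-1}|\to0\qquad(K\to\infty).$$
Put
$$\tilde a=\int_0^1q(s)v_2(1-s)\,ds,\qquad Y(s)=\int_s^1(v_1-\tilde a),\qquad\Psi=\int_0^1s^{J-3}Y(s)^2\,ds.$$
The function $H_1^J\Psi$ is a quadratic in $\tilde a$ whose coefficients have degree $J$ in the first path. Hence $\varphi=H_1^JH_2^K\Psi$ has bidegree $(J,K)$.

Apply (3) and (4) to $\varphi$. On the restriction to $[r,1]$, the value of $\tilde a$ is within $\epsilon_K$ of $a_2(r)$. With $X(s,r)=\int_s^r(v(t)-a_2(r))\,dt$ we obtain
$$\int\Psi\,d\nu_J=\binom{J+K}J\int\!\!\iint_{s<r}2s^{J-3}(1-r)^KX(s,r)\{v(r)-a_2(r)\}\,ds\,dr\,d\nu+O(\epsilon_K).$$
For the error term, the substitution changes $X(v-a_2)$ by at most $3\epsilon_K(r-s)$, and $\iint_{s<r}s^{J-3}(r-s)(1-r)^K=(J-3)!\,K!/(J+K)!$.

By (6), $\partial_rX=(v-a_2)\{1+\lambda(r-s)/(1-r)\}$. The function
$$g(r)=\frac{(1-r)^K}{1+\lambda(r-s)/(1-r)}$$
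decreases to zero on $[s,1]$, and $X^2\le(r-s)^2$. Integrating by parts twice,
$$\int_s^12(1-r)^KX(v-a_2)\,dr=-\int_s^1X^2g'\,dr\le\int_s^12(r-s)g\,dr\le\frac2\lambda\int_s^1(1-r)^K\,dr.$$
It follows that $\int\Psi\,d\nu_J\le(J+K)/\lambda+O(\epsilon_K)$. This tends to zero uniformly in $Q$.

The function $Y$ is 2-Lipschitz, so $\sup|Y|\to0$ in $\nu_J$-probability, again uniformly. For the profile $v_1$, expression (5) is at most $4\sup|Y|$ in modulus. Conditioning on the other $J-2$ points bounds the sum in the lemma by $\min(2,\,8J!\sup|Y|)$. ∎

**Lemma A.3.** *In the setting of Theorem 3.2, put $P=BP_0$, $l^*=\min(l,n-l)$ and*
$$V_l=\sum_{w\in\mathcal O_\varepsilon}|P(w)-P(\tau_lw)|.$$
*The following hold uniformly in $B$ and in the sample sizes.*

1. *For every $A>0$ there is a constant $C_A$ with $V_l\le C_Ae^{-Al^*}$.*
2. *If $l^*$ is fixed, then $V_l\to0$ as $n\to\infty$.*

**Proof.** Write $w=uxu'$ with fixed lengths, where $x$ has length $L$ and $u'$ has length $m$. Fix $j$ such that $i=n_2-j$ satisfies $L\le i\le m$, and fix $\beta>0$. For every $x\in\{0,1\}^L$ put
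$$\omega(x)=\beta^{|x|}\Big/\binom m{i-|x|},\qquad Q(x)=\omega(x)\sum_{|u|=j}\ \sum_{|u'|=i-|x|}P(uxu').$$

If the two measures of the path $\gamma'$ on the last block have total masses $f$ and $g$, then
$$\omega(x)\sum_{|u'|=i-|x|}S_{u'}(\gamma')=\frac{f^{m-i}g^{i-L}}{m!}\;g^{L-|x|}(\beta f)^{|x|}.$$
The first factor on the right does not involve $x$. The other two are absorbed by replacing $(\mu_0,\mu_1)$ with $(g\mu_0,\beta f\mu_1)$ on the blocks that make up $x$.

Apply (1) first with $x$ as one block, and then with $x$ cut into two blocks. This shows that $Q$ is a mixture of the laws $p_v$ and that it splits at every position.

Suppose that one of the preceding lemmas bounds the effect of an exchange $\tau$ within $x$ by $\eta\sum_xQ(x)$. Those lemmas take absolute values inside the mixture. The triangle inequality in (1) therefore gives
$$\sum_{w=uxu':\,|u|=j}|P(w)-P(\tau w)|\le\eta\,\frac{\max\omega}{\min\omega}\,P(|u|=j).\tag{12}$$

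For part 1, put $k=\lfloor\varepsilon\delta l^*/12\rfloor$ and let $x$ occupy positions $l-k+1,\dots,l+k$. Take $w\in\mathcal O_\varepsilon$, and let $s_1,s_2$ be the fractions of the two samples among its first $l$ letters. Then
$$\min(s_1,s_2)+\min(1-s_1,1-s_2)=1-|s_1-s_2|\ge\varepsilon.$$
So one side of position $l$ contains at least $\varepsilon\delta n/2$ letters of each kind. By reflection it suffices to treat words for which this is the right side.

For the corresponding values of $j$ and for all $x$, both $i-|x|$ and $m-i+|x|$ are at least $\varepsilon\delta n/2-3k\ge\varepsilon\delta n/4$. With $\beta=1$ this gives $\max\omega/\min\omega\le(4/(\varepsilon\delta))^{2k}$. Sum (12) over these $j$ and use Lemma A.1, whose exponent is arbitrary. Small values of $l^*$ are covered by $V_l\le2$.

For part 2, suppose by reflection that $l$ is fixed. Take $J=l+2$, take $K$ from Lemma A.2, and let $x$ be the first $J+K$ letters. With $\beta=n_2/n_1$ we have $\max\omega/\min\omega\to1$. So (12) gives $\limsup V_l\le\eta$, and $\eta$ is arbitrary. ∎

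**Completion of the proof.** Choose $\kappa\in(0,\delta/4]$ with $(2/\delta)^{4\kappa}\le e^{\delta/64}$. Put
$$J=\lfloor\kappa n\rfloor,\qquad\Lambda=(2/\delta)^{2J},\qquad\pi_n=4e^{-\delta n/32}.$$
Then $\Lambda^2\pi_n$ is exponentially small. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds by $2e^{-2Nt^2}$ the probability that the empirical distribution function of $N$ observations errs by more than $t$. It gives $P_0(\mathrm{KS}>1/4)\le\pi_n$.

A *$j$-class* is the set of words in $\mathcal W$ with given first $j$ and last $j$ letters. For $j\le J$ its $P_0$-probability is at least $(\delta/2)^{2j}$. Let $\mathsf A_j$ be the operator that averages a function over $j$-classes, and put $B^\circ=B\mathbf 1_{\mathcal O_\varepsilon}$. Then $\mathsf A_0B^\circ=c_B$.

Take two words of $\mathcal O_\varepsilon$ in the same $J$-class. They can be joined within $\mathcal O_\varepsilon$ by at most $n^2$ exchanges $\tau_l$ with $l^*\ge J$. To do so, raise the partial sums of the first word one unit at a time to the pointwise maximum of the two sequences of partial sums, and then lower them to those of the second word. By part 1 of Lemma A.3 with $A$ large, the two values of $B$ differ by at most $2^nn^2C_Ae^{-AJ}\le e^{-n}$ for large $n$.

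At most a fraction $\Lambda\pi_n$ of each $J$-class lies outside $\mathcal O_\varepsilon$, and the average of $B$ over a $J$-class is at most $\Lambda$. Hence, for large $n$,
$$B^\circ\le3\Lambda,\qquad\max_{\mathcal O_\varepsilon}|B-\mathsf A_JB^\circ|\le e^{-n}+3\Lambda^2\pi_n.\tag{13}$$
If $w\in\mathcal O_\varepsilon$ and $\tau_lw\notin\mathcal O_\varepsilon$, then $\mathrm{KS}(w)>1/4$. So in $L^1(P_0)$,
$$\|B^\circ-B^\circ\circ\tau_l\|_1\le V_l+6\Lambda\pi_n.$$

Any two letters in positions $j,\dots,n-j+1$ can be moved to the two ends of that range using each $\tau_l$, $j\le l\le n-j$, at most twice. Thus $\mathsf A_{j-1}B^\circ$ is an average of functions $\mathsf A_j(B^\circ\circ\sigma)$, where each permutation $\sigma$ uses each of these exchanges at most twice. Both $\mathsf A_jB^\circ$ and $\mathsf A_{j-1}B^\circ$ are constant on $j$-classes. Therefore
$$\|\mathsf A_JB^\circ-c_B\|_\infty\le\sum_{j=1}^J\Big(\frac2\delta\Big)^{2j}\cdot2\sum_{l=j}^{n-j}(V_l+6\Lambda\pi_n).$$

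The terms containing $\pi_n$ total at most $12n^2\Lambda^2\pi_n$, which tends to zero. The other terms tend to zero by dominated convergence, using both parts of Lemma A.3 with $A>2\log(2/\delta)$. Together with (13), this proves Theorem 3.2. ∎

### Construction of priors

**Proposition A.4.** *Let $\mathcal B$ be a compact convex set of nonnegative functions on $\mathcal W$ with mean one. Suppose that, for each composition $\mathbf k$, the only linear functional that is nonnegative on $\mathcal K_{\mathbf k}$ and nonpositive on $\mathcal B$ is zero. Then there are priors of the kind described in Theorem 3.1, and a version of their Bayes factor, such that $w\mapsto\mathrm{BF}(z,w)$ belongs to $\mathcal B$ for every vector $z$ of distinct order statistics.*

**Proof.** *Step 1: a finite-dimensional problem.* Let $\mathbf k$ range over vectors of $n$ nonnegative integers with sum $n$. Consider arrays with one component in $\mathbb R^{\mathcal W}\times\mathbb R$ for each $\mathbf k$. For probability densities $f_0,f_1$ on $[0,n]$, let $\gamma_j$ be their restriction to $[j-1,j]$. Take three families of arrays:

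- (a) those with components $\big((\prod_jS_{w^j}(\gamma_j))_w,\,0\big)$, where $f_0\ne f_1$;
- (b) those with components $\big(0,\,\prod_jt_j^{k_j}/k_j!\big)$, where $t_j$ is the mass that a probability density $f$ on $[0,n]$ gives to $[j-1,j]$;
- (c) those with a single nonzero component $-(B,1)$, where $B\in\mathcal B$.

We claim that every array is a finite nonnegative combination of these. If not, some nonzero linear functional $(d_{\mathbf k},e_{\mathbf k})_{\mathbf k}$ is nonnegative on all three families. By homogeneity and continuity, the inequalities for (a) and (b) extend to arbitrary paths $\gamma_j$ and arbitrary $t_j\ge0$.

Let $\mathbf k$ be lexicographically largest with $(d_{\mathbf k},e_{\mathbf k})\ne0$. Multiply $\gamma_j$ and $t_j$ by $x^{(n+1)^{n-j}}$ and let $x\to\infty$. The leading term shows that $d_{\mathbf k}\ge0$ on $\mathcal K_{\mathbf k}$ and that $e_{\mathbf k}\ge0$. Family (c) gives $d_{\mathbf k}(B)+e_{\mathbf k}\le0$ on $\mathcal B$. The hypothesis forces $d_{\mathbf k}=0$, and then $e_{\mathbf k}=0$. This contradiction proves the claim.

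For each coordinate vector of the component $\mathbf k=(1,\dots,1)$, and for its negative, fix such a combination. Let $L$ bound the sums of their coefficients.

*Step 2: spreading over a box.* We use Theorem 10 of Jakobsen, Sørensen and Conitzer (2016). It states that for every $M$ and every $\epsilon>0$ there are bounded random integers $X_1<\dots<X_M$ such that any two subsequences of equal length have laws within $\epsilon$ in total variation. Take $\epsilon=1/M$.

Divide a bounded interval $I$ into consecutive subintervals $I(x)$ of relative lengths $M^{-1}\sum_i\Pr(X_i=x)$. Let $T$ be the random increasing map that sends the $i$th of $M$ equal subintervals of $[0,1]$ affinely onto $I(X_i)$. It has finitely many possible values.

For an integrable function $q$ on ordered $k$-tuples in $[0,1]$, let $\mathcal Tq$ be the mean density of its image under $T$. The operator $\mathcal T$ is an $L^1$ contraction.

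If $\int q=0$, then $\|\mathcal Tq\|_1\to0$ as $M\to\infty$. To see this, approximate $q$ in $L^1$ by a combination of uniform densities on off-diagonal grid cubes, with coefficients summing to zero. The images of any two such densities are within $2/M$ in $L^1$.

Put $g_k=\mathcal T(k!)$, which is a probability density. Then $\|\mathcal Tq-(\int q)g_k\|_1\to0$ for every $q$. By construction, $g_1$ is uniform on $I$.

Let $\mathcal L$ be the space of integrable functions from $\{z_1<\dots<z_n\}$ to $\mathbb R^{\mathcal W}\times\mathbb R$, with the $\ell^1$ norm on the values. Call the following elements of $\mathcal L$ *generators*:
$$\Big(\big(\textstyle\prod_if_{w_i}(z_i)\big)_w,\,0\Big),\qquad\Big(0,\,\textstyle\prod_if(z_i)\Big),\qquad-g(z)\,(B,1).$$
Here $f_0\ne f_1$ and $f$ are probability densities on $\mathbb R$, $g$ is a probability density on ordered $n$-tuples, and $B\in\mathcal B$. The generators have uniformly bounded norms.

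Take a box $I_1\times\dots\times I_n$ of disjoint bounded intervals in increasing order. Map each $[j-1,j]$ into $I_j$ by an independent copy of the construction above. Send component $\mathbf k$ of an array to $\mathcal L$ by multiplying it by the product of the densities $g_{k_j}$ on the intervals $I_j$.

Under this linear map, an array of type (c) becomes a generator. An array of type (a) or (b) comes within $o(1)$, as $M\to\infty$, of a convex combination of generators. That combination is the average of the generators formed from the images of the densities $f_0,f_1$ or $f$.

By Step 1, the uniform density on the box, placed in any one coordinate and with either sign, can be approximated arbitrarily well by nonnegative combinations of generators with total coefficient at most $L$. The bound $L$ depends neither on the box nor on the accuracy.

*Step 3: removing the error.* Step functions on disjoint boxes are dense in $\mathcal L$. So every $x\in\mathcal L$ is within $\|x\|/2$ of a finite nonnegative combination of generators with total coefficient at most $2L\|x\|$. Repeat this on the remainder, as in the proof of the open mapping theorem. Every $x$ is then a series of generators with nonnegative, summable coefficients.

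Apply this to $x=-(0,\prod_i\phi(z_i))$, where $\phi$ is the standard normal density. Rearranging gives, almost everywhere,
$$\big(m_1(z,\cdot),\,m_0(z)\big)=\sum_ic_i\,g^{(i)}(z)\,(B_i,1),\qquad c_i\ge0,\quad B_i\in\mathcal B.$$
Here $m_1$ is a countable nonnegative combination of alternative likelihoods, and $m_0>0$ is such a combination of null likelihoods. Since $\mathcal B$ is closed and convex, $m_1(z,\cdot)/m_0(z)\in\mathcal B$.

Every $B_i$ has mean one, so integration shows that the two combinations have the same total weight. Dividing by that weight gives the priors. On the exceptional null set, define the Bayes factor to be any fixed member of $\mathcal B$. ∎

### Proof of Theorem 3.1

Part 1 follows from Lemma 2.1. If $B$ is an interior point of $\mathcal K$ with mean one, then Proposition A.4 applies to $\mathcal B=\{B\}$. It remains to show that $\mathcal K$ has an interior point.

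Order $\mathcal W$ by increasing number of runs. Break ties by decreasing sum of squared run lengths, and break any remaining ties arbitrarily. Let $d\ne0$ belong to the dual cone of some $\mathcal K_{\mathbf k}$. We claim that its first nonzero entry $d(w)$ is positive.

Let $\ell=(\ell_1,\dots,\ell_s)$ be the run lengths of $w$. For block $j$, take a path made of consecutive intervals, one for each run of $w$ that meets the block. The interval for run $i$ carries mass $e^{t\ell_i}$ for that run's letter and no mass for the other letter.

Evaluate the resulting generator of $\mathcal K_{\mathbf k}$ at a word $w'$ that does not precede $w$. The value is zero unless $w'$ has exactly $s$ runs and the same first letter as $w$. In that case it is a nonnegative constant times $e^{t\langle\ell,\ell'\rangle}$, where $\ell'$ lists the run lengths of $w'$. The constant is positive when $w'=w$. When $w'\ne w$ we have $\ell'\ne\ell$ and $\|\ell'\|_2\le\|\ell\|_2$, so $\langle\ell,\ell'\rangle<\|\ell\|_2^2$. Letting $t\to\infty$ proves the claim.

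The unit vectors of the finitely many dual cones form a compact set. By the claim, its convex hull does not contain zero. So some $B$ has inner product bounded below by a positive constant on this set. Such a $B$ is interior to every $\mathcal K_{\mathbf k}$.

The last assertion holds because a convex set with nonempty interior is contained in the closure of its interior. ∎

### Proof of Theorem 4.1

Put $p=n_2/n$ and $g_l=\cosh(\theta D_l)$. Fix a composition $\mathbf k$ and a block occupying positions $a+1,\dots,a+k$.

Give each earlier block the path with constant densities $(e^{-\theta p},e^{\theta(1-p)})$ on $[0,1]$, and each later block the path with densities $(1,1)$. In the chosen block, use the first pair of densities on $[0,t]$ and the second on $[t,1]$. Since
$$\int_0^1\frac{t^i(1-t)^{k-i}}{i!\,(k-i)!}\,dt=\frac1{(k+1)!}$$
for every $i$, integration over $t$ shows that $\sum_{l=a}^{a+k}e^{\theta D_l}\in\mathcal K_{\mathbf k}$. The same holds with $-\theta$ in place of $\theta$.

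Hence the sum $Q_{\mathbf k}$ over all blocks of $\frac k{k+1}\sum_{l=a}^{a+k}g_l$ belongs to $\mathcal K_{\mathbf k}$. Because $|D_l-D_{l-1}|\le1$, each block satisfies
$$\Big|\frac k{k+1}\sum_{l=a}^{a+k}g_l-\sum_{l=a+1}^{a+k}g_l\Big|=\Big|g_a-\frac1{k+1}\sum_{l=a}^{a+k}g_l\Big|\le\sum_{l=a+1}^{a+k}|g_l-g_{l-1}|\le(e^\theta-1)\sum_{l=a+1}^{a+k}g_l.$$
Therefore $B_{\mathbf k}=Q_{\mathbf k}/E_0Q_{\mathbf k}$ satisfies
$$|B_{\mathbf k}/R_\theta-1|\le\frac{2(e^\theta-1)}{2-e^\theta}<3\theta.$$

Let $\mathcal B=\{B:E_0B=1,\ |B/R_\theta-1|\le3\theta\}$. This set spans $\mathbb R^{\mathcal W}$ and contains $B_{\mathbf k}$ in its relative interior. A linear functional that is nonnegative at $B_{\mathbf k}$ and nonpositive on $\mathcal B$ must therefore vanish. Proposition A.4 now gives the priors.

Under any continuous null, $W$ is uniform and independent of $Z$. So $\mathrm{BF}$ has expectation one, and Markov's inequality gives the tail bound.

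For consistency, note that $\max_l|D_l|=(n_1n_2/n)\,\mathrm{KS}$. Hoeffding's (1963) bound for sampling without replacement gives $E_0g_l\le e^{n\theta^2/8}$. Hence
$$\log R_\theta\ge\theta\,\frac{n_1n_2}n\,\mathrm{KS}-\log(2n)-\frac{n\theta^2}8,$$
which tends to infinity in probability under every alternative.

Under the null, $\max_l|D_l|\le x\sqrt n$ with probability arbitrarily close to one when $x$ is large. By the hypergeometric central limit theorem, $P_0(|D_l|\ge2x\sqrt n)$ is bounded away from zero for large $n$, uniformly over $n/3\le l\le2n/3$. So the denominator of $R_\theta$ is at least $c(x)\,n\,e^{2x\theta\sqrt n}$, with $c(x)>0$. On the event above, $R_\theta\le e^{-x\theta\sqrt n}/c(x)\to0$. ∎
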